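# Short Memory and Cross Entropy Loss Bounds for Influence-Based Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based abstraction lets an agent plan in a small local model, together with a learned prediction of what the surrounding system will do to it. Existing loss bounds require this prediction to be accurate on each of exponentially many histories, whereas training controls only an average under one exploratory policy. We close this gap for networks that mix. We prove that if a network forgets local changes under *one* policy, and its boundary with the agent is noisy, then the influence has exponentially short memory under *every* policy, at a rate independent of the network size. Consequently, any predictor with mean excess cross entropy $\delta$ yields a policy that loses $O(\delta^\alpha)$ per step against the best history-dependent response, for a constant $\alpha>0$. A response with loss $\varepsilon$ per step can be learned at a cost polynomial in $1/\varepsilon$ and independent of both network size and horizon. For simulators with noise in every variable, we also turn a small mean error into a small maximum error.

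## 1 Introduction

An agent in a traffic network or a robot team interacts directly with only a few variables. Influence-based abstraction (IBA) [13] keeps these in a local model and replaces everything else by the *influence*, the distribution of the incoming signals given the local history. The abstraction is exact, but the number of histories is exponential in the horizon $h$. In practice the influence is therefore learned by a sequence model trained with cross entropy [4, 17].

Congeduti, Mey and Oliehoek [4] bounded the resulting value loss. For rewards in $[0,1]$, exact influence $I$ and approximation $\hat I$, their bound is

$$2h^2\max_{t,d^t}\sqrt{2D_{KL}\big(I^t(\cdot|d^t)\,\|\,\hat I^t(\cdot|d^t)\big)} .$$

They suggested that a small mean divergence should often entail a small maximum, and asked for bounds in terms of an expectation.

The obstacle is feedback. An agent that optimizes can steer the network into behavior that random exploration almost never produces, and a direct change of measure costs a factor $|A|^h$. Watching the exploratory simulator forget its past does not obviously help, since another policy might make the network remember.

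We show that a single agent behind a noisy boundary cannot do this. Our contributions are:

1. A proof that mixing under one policy gives exponentially short influence memory under all policies, uniformly in the network size (Theorem 1).
2. A loss bound $Ch\delta^\alpha$ in terms of the mean excess cross entropy $\delta$ of an arbitrary predictor (Theorem 2).
3. An algorithm that learns history-dependent best responses at a cost independent of network size and horizon (Theorem 3), and a resulting test for approximate Nash equilibria.
4. A memory bound on every single history for noisy simulators, which converts mean error into maximum error (Theorem 4).

## 2 Related work

Short influence memory is a form of filter stability, which is known to make finite-window policies near-optimal in partially observable problems [5, 9, 10]. That literature assumes stability or derives it from contraction conditions imposed for every action. Golowich, Moitra and Rohatgi [7] derive it from observability of the hidden state. Our agent sees a vanishing part of the network. Moreover, mixing in total variation typically takes time $\log N$ for $N$ variables, so a Doeblin condition on the global chain gives no size-independent rate.

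The closest results concern high-dimensional filtering without control. Tong and van Handel [18] prove that local ergodicity is inherited by filters with nondegenerate local observations, but give no rate. Rebeschini and van Handel obtain dimension-free rates when the interactions are sufficiently weak [15], and show that stability can fail when the whole network is observed [16]. Whiteley [20] treats linear signals with log-concave likelihoods. Theorem 1 gives a dimension-free exponential rate under arbitrary feedback control, and it allows strong and even deterministic interactions.

Scalable learning in networks has also been studied under one-step weak interaction conditions, for memoryless local policies [14]. Our benchmark is the best policy that uses the entire local history.

The proofs borrow several known devices: exterior products of filters [1], running two copies of a filter [6], path coupling [3], coloring of partly dependent variables [8], multiplicative drift [19], and the simulation lemma [11]. Theorem 4 follows the intuition of [12] that a one-dimensional defect cannot sustain order in a mixing medium. Couplings related to its hypothesis are constructed for one-dimensional automata in [2].

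## 3 Background

### 3.1 Sequential Decision Making in a Network

We fix the policies of the other agents and count their finite memories among the external variables. The global state is $(x,y)$. Here $x\in X$ is the agent's fully observed local state, and $y=(y_v)_{v\in V}$ consists of $N$ unobserved finite variables.

After action $a\in A$, the next local state is drawn from a known kernel $T(\cdot|x,y_{\rm src},a)$. The coordinates $y_{\rm src}$ of $y$ are the *influence sources*. Independently, each external variable is redrawn given the current values of its parents, which may include $(x,a)$. We write $P(y'|y,x,a)$ for the resulting product kernel. The dynamics do not depend on time.

The *interaction graph* has vertices $V\cup\{o\}$, where $o$ represents $(x,a)$, and joins each vertex to its parents. We take it to be connected, with degrees at most $\Delta-1$ for some $\Delta\ge2$. Let $|v|$ be the distance from $o$, let $B(r)$ be the ball of radius $r$ around $o$, and let $b(r)=|B(r)|$.

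A policy maps local histories $d^t=(x^0,a^0,\dots,x^t)$ to action distributions. Its value is $\mathcal V^\pi=\mathbb E^\pi\sum_{t<h}R(X^t,A^t)$ with $R\in[0,1]$, and $\mathcal V^*=\max_\pi\mathcal V^\pi$. The *exploratory policy* chooses actions uniformly.

### 3.2 Influence-Based Abstraction

The exact influence point is $I^t(\cdot|d^t)=\mathbb P(Y^t_{\rm src}\in\cdot\mid d^t)$. It does not depend on the agent's policy. A d-separating set [13] is a part of $d^t$ that determines this distribution, so using the whole history loses no generality.

An approximate influence point (AIP) $\hat I$ defines an influence-augmented local model (IALM). This is the MDP on histories whose next local state has law $\sum_{y_{\rm src}}T(\cdot|x^t,y_{\rm src},a)\hat I^t(y_{\rm src}|d^t)$. The *mean excess cross entropy* of $\hat I$ is

$$\mathcal E(\hat I)=\frac1h\sum_{t<h}\mathbb E^{\rm Exp}D_{KL}\big(I^t(\cdot|D^t)\,\|\,\hat I^t(\cdot|D^t)\big).$$

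It equals the population training loss of $\hat I$ minus that of $I$.

A *window* $w=(x^0,a^0,\dots,x^\ell)$ is a piece of history with $\ell$ transitions. We write $I_\mu(\cdot|w)$ for the law of $Y^\ell_{\rm src}$ given $w$ when $Y^0$ has prior $\mu$.

### 3.3 Mixing Networks

**Assumption 1 (Noisy boundary).** There is $\eta\in(0,1)$ such that:

- for each $(x,a,x')$, the probability $T(x'|x,y_{\rm src},a)$ is either zero for all $y_{\rm src}$ or at least $\eta$ for all $y_{\rm src}$;
- $P(y'|y,x,a)\ge\eta\,P(y'|y,\tilde x,\tilde a)$ for all arguments.

This constrains only variables with a parent across the boundary. We call a window *feasible* if all its transitions have positive probability.

Fix any one memoryless policy $\pi^{\rm ref}(a|x)$, and let $\mathsf P$ be the resulting Markov kernel on global states. Let $W$ be the Wasserstein distance for the Hamming metric, with $x$ counted as one coordinate. Put

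$$\lambda(t)=\max\{W(\mathsf P^t(s,\cdot),\mathsf P^t(s',\cdot)) : s,s'\text{ differ in one coordinate}\}.$$

**Assumption 2 (Mixing under one policy).** There are $K\ge 1$ and $\rho\in(0,1)$ with $b(t+1)\lambda(t)\le K\rho^t$ for all $t\ge0$.

On lattices and other graphs of polynomial growth, this says exactly that a change of one variable is forgotten exponentially fast in total variation. Indeed, the two laws have the same marginal outside a ball of radius $t$, so the two distances differ by at most a polynomial factor. Since $\lambda$ is submultiplicative, it suffices on such graphs that $\lambda(t)\le1/2$ at a single time.

**Assumption 3 (Communication).** Any local state can be reached from any other along a feasible window.

Throughout, *constants* depend only on $\Delta$, the parameters in the assumptions, and the numbers of local states, actions and source values. They never depend on $N$ or $h$. The letter $C$ denotes a constant that may change from line to line.

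## 4 Planning with Windowed Influence

A predictor with small $\mathcal E(\hat I)$ can be arbitrary on histories that exploration rarely produces. We therefore query it only on histories that are exploratory except for a short final window.

**Algorithm 1.** *Input:* an AIP $\hat I$, a window length $\ell$ and a block length $n$.

1. If $h>2\ell$, draw a prefix $e_x$ for each $x\in X$. It is an exploratory history $D^J$, with $J$ uniform on $\{0,\dots,h-\ell-1\}$, conditioned on $X^J=x$.
2. For $t<2\ell$, put $\tilde I^t=\hat I^t$. For $t\ge2\ell$, put $\tilde I^t(\cdot|d^t)=\hat I(\cdot|e_xw)$, where $w$ consists of the last $\ell$ transitions of $d^t$ and starts at $x$.
3. Cut the horizon into blocks of $n$ steps, the last possibly shorter. Return the policy $\hat\pi$ that maximizes the reward of the current block in the IALM of $\tilde I$.

Step 3 is value iteration on $O((|X||A|)^{2\ell})$ states, and all interior blocks after time $2\ell$ share one solution.

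## 5 Theoretical Loss Bounds

The proofs are collected in Appendices A and B.

### 5.1 Memory Bound

**Theorem 1.** Under Assumptions 1 and 2 there are constants $C$ and $\theta<1$ such that, for every policy $\pi$, initial local state, pair of priors $\mu,\nu$ and $\ell\ge0$,

$$\mathbb E^\pi_\mu\big\|I_\mu(\cdot|D^\ell)-I_\nu(\cdot|D^\ell)\big\|_1\le C\theta^\ell. \tag{1}$$

The proof couples two estimates. First, boundary noise occasionally lets the network evolve as it would under the reference policy. This reduces the total variation between two posteriors, provided that their Wasserstein distance is small. Second, acting and observing for $i$ steps disturbs only a ball of radius about $i$. This bounds the Wasserstein distance by recent total variation distances, with no factor of $N$.

Neither assumption can be dropped. A frozen source violates only Assumption 2. A source that one action resets and another leaves unchanged violates only Assumption 1. In both cases (1) fails.

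### 5.2 Cross Entropy Bound

**Theorem 2.** Under Assumptions 1–3 there are constants $C,\alpha>0$ with the following property. Let $\hat I$ be any AIP with $\mathcal E(\hat I)\le\delta$, where $0<\delta\le1$. For suitable $\ell=O(\log(1/\delta))$ and $n=\delta^{-O(1)}$, Algorithm 1 satisfies

$$\mathcal V^*-\mathbb E\,\mathcal V^{\hat\pi}\le C\,h\,\delta^\alpha ,$$

where the expectation is over the prefixes.

Compared with the bound of [4], the maximum becomes the training objective, and the dependence on $h$ becomes linear. The price is the structural assumptions and a smaller exponent.

### 5.3 Sample Based Bound

**Theorem 3.** Under Assumptions 1–3, for every $\varepsilon\in(0,1/2)$ and every horizon $h$, a policy with expected loss at most $\varepsilon h$ can be computed in time $\varepsilon^{-O(1)}$ from $\varepsilon^{-O(1)}$ exploratory episodes of length $O(\log(1/\varepsilon))$.

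These episodes involve only the $\varepsilon^{-O(1)}$ variables within distance $O(\log(1/\varepsilon))$ of the agent. Replacing $\varepsilon$ by $\varepsilon/h$ gives, for fixed constants, a fully polynomial additive approximation scheme for a partially observable problem with exponentially many states.

### 5.4 Worst-Case Bound

Under Assumptions 1–3, the expectation in (1) cannot be replaced by a maximum. Take one source in $\{0,+,-\}$ that moves to the absorbing value $0$ with probability $0.1$ and otherwise stays. Let the next local state be a bit that equals $1$ with probability $0.9$ if $y\ne0$, and with probability $0.1$ if $y=0$. On an all-ones window, the posterior odds of absorption are at most $\frac19\sum_{j\ge0}(0.1/0.81)^j<1$. The initial sign is therefore never forgotten.

This behavior disappears when every variable is noisy. Suppose the simulator computes each $y_v'$ from its parents and an independent random seed. Fix $L\ge1$, and call $v$ *remote* if $|v|>2L$. For remote $v$, run the simulator twice with the same seeds, from states that differ only at $v$. Let $c(u,v)$ be the largest probability, over such pairs of states, that the runs differ at $u$ after $L$ steps. This quantity does not depend on the agent's behavior.

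**Assumption 4 (Noisy, stable simulator).** For each external variable and each of its values, with probability at least $\eta$ the seed *forces* that value regardless of the parents. For some $L$, all row and column sums of $(c(u,v))_{u\in V,\ v\text{ remote}}$ are at most $1/2$.

For example, let fire spread between neighboring houses on a lattice with arbitrary probabilities. Let each house also be forced to ignite, or to burn out, with probability $\eta$ each. A house can depend on the state $t$ steps earlier only if no forced ignition occurs along its backward paths of spread. This has probability at most $(1-\eta)^t$, so Assumption 4 holds however strong the spreading is.

**Theorem 4.** Under Assumptions 1 and 4, on any graph of bounded degree, there are constants $C$ and $\theta<1$ such that

$$\|I_\mu(\cdot|w)-I_\nu(\cdot|w)\|_1\le C\theta^\ell$$

for all priors $\mu,\nu$ and every feasible window $w$ of length $\ell$.

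**Corollary 1.** Theorems 2 and 3 also hold with Assumption 4 in place of Assumption 2. In that case the AIP built by Algorithm 1 satisfies

$$\mathbb E\max_{2\ell\le t<h}\ \max_{d^t}\ \|I^t(\cdot|d^t)-\tilde I^t(\cdot|d^t)\|_1\le C\delta^\alpha .$$

Thus, after windowing, the passage from mean to maximum anticipated in [4] is valid.

## 6 Multiagent Implications

Assumption 2 concerns a single policy, whereas the conclusions cover every unilateral deviation from it. This is what an equilibrium test needs.

**Corollary 2.** Let $(\pi_i)$ be a memoryless joint policy. Suppose each agent's model satisfies Assumptions 1–3 with $\pi^{\rm ref}=\pi_i$ and common constants. Then one can distinguish, with probability at least $2/3$, between these cases:

- no agent gains more than $\varepsilon h$ by any history-dependent deviation;
- some agent can gain more than $2\varepsilon h$.

The time is polynomial in $N$, $h$, $1/\varepsilon$ and the number of agents.

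The equilibrium test in [4] presupposes an influence estimator with small worst-case error. Here only a simulator and the local models are needed, and mixing is required only of the joint policy being tested.

## 7 Conclusions and Discussion

In a mixing network, the influence on an agent is compact and can be learned from random exploration. Its mean cross entropy controls the value loss, and none of these guarantees deteriorates as the network grows.

The constants are poor. The decay rate in our proof of Theorem 1 is exponentially small in the time scale on which the reference chain forgets, so the bounds establish scaling and are not numerical certificates. We have also assumed a fully observable local model and one deviating agent. Networks in which many agents change their policies together remain open.

## Appendix A. Proofs of the Bounds in Expectation

### A.1 Proof of Theorem 1

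For distributions on a finite set, define

$$G(\mu,\nu)=\|\mu\otimes\nu-\nu\otimes\mu\|_1=\sum_{y,y'}|\mu(y)\nu(y')-\mu(y')\nu(y)|.$$

Then $G\le2$ and $\|\mu-\nu\|_1\le G\le2\|\mu-\nu\|_1$. The lower bound follows by marginalizing, and the upper bounds by the triangle inequality.

**Lemma 1.** Let $Q$ be a kernel from $y$ to pairs $(z,y')$, such that the set of possible $z$ does not depend on $y$. Let $\mu_z,\nu_z$ be the laws of $y'$ given $z$ under $\mu Q,\nu Q$.

(a) We have $\sum_z(\mu Q)(z)\,G(\mu_z,\nu_z)\le G(\mu Q,\nu Q)\le G(\mu,\nu)$.

(b) If $Q(y;z,y')\ge p\,q(z)Q_0(y,y')$ for a distribution $q$ and a kernel $Q_0$, then

$$G(\mu Q,\nu Q)\le(1-p^2)\,G(\mu,\nu)+p^2\,G(\mu Q_0,\nu Q_0).$$

*Proof.* Kernels do not increase the $1$-norm of a signed measure. Applying this to $Q\otimes Q$ gives the second inequality of (a). For (b), write $Q=(1-p)Q_1+p\,(q\otimes Q_0)$ and expand $Q\otimes Q$ into four terms. The three terms containing $Q_1$ have total weight $1-p^2$, and the fourth gives $p^2G(\mu Q_0,\nu Q_0)$.

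For the first inequality of (a), we may assume $\mu\ll\nu$, by replacing $\nu$ with $(1-\epsilon)\nu+\epsilon\mu$ and letting $\epsilon\to0$. Let $\beta=\nu Q$, let $r=d(\mu Q)/d\beta$, and let $\phi(s)=2s(1-s)$. Then

$$G(\mu Q,\nu Q)=\sum_{i,j}\beta_i\beta_j|r_i-r_j|=\int_0^\infty\phi\big(\beta(r>u)\big)\,du .$$

The same computation within a fixed $z$ gives

$$(\mu Q)(z)\,G(\mu_z,\nu_z)=\beta(z)\int_0^\infty\phi\big(\beta(r>u\mid z)\big)\,du .$$

Sum over $z$ and use the concavity of $\phi$. ∎

Fix $\ell$. The joint law of $(D^\ell,Y^\ell_{\rm src})$ depends only on the initial variables in $B(\ell+1)$. We may therefore set all other initial variables to the same fixed values under both priors.

Let $\mu_t,\nu_t$ be the two posteriors of the *whole* external state $Y^t$ given $D^t$, and put

$$g_t=\mathbb E^\pi_\mu\,G(\mu_t,\nu_t),\qquad w_t=\mathbb E^\pi_\mu\,W(\mu_t,\nu_t).$$

The left side of (1) is at most $g_\ell$. We use throughout that $\mathsf P^tf$ is $\lambda(t)$-Lipschitz whenever $f$ is $1$-Lipschitz.

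**Step 1: boundary noise.** We claim that for every $L\ge1$, with $p=\eta^{2L}$,

$$g_{t+L}\le(1-p^2)\,g_t+4p^2\lambda(L)\,w_t. \tag{2}$$

Condition on $D^t$. Let $Q$ map $Y^t$ to the next $L$ local transitions $z$ and the state $Y^{t+L}$. A joint path has probability

$$\prod_{j=t}^{t+L-1}\pi(a^j|d^j)\,T(x^{j+1}|x^j,y^j_{\rm src},a^j)\ \cdot\prod_{j=t}^{t+L-1}P(y^{j+1}|y^j,x^j,a^j).$$

By Assumption 1, the first product is at least $\eta^Lq(z)$, where $q$ is the law of $z$ with the sources frozen at a fixed value.

The second product is at least $\eta^L\prod_jP(y^{j+1}|y^j,\tilde x^j,\tilde a^j)$ for every sequence $(\tilde x^j,\tilde a^j)$. Average this bound over sequences with $\tilde x^t=x^t$, using the weights

$$\prod_j\pi^{\rm ref}(\tilde a^j|\tilde x^j)\,T(\tilde x^{j+1}|\tilde x^j,y^j_{\rm src},\tilde a^j),$$

which sum to one. The result is $\eta^L$ times the probability of the external path under the reference chain.

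Hence Lemma 1(b) applies, with $Q_0(y,\cdot)$ the external marginal of $\mathsf P^L((x^t,y),\cdot)$. A function bounded by $1$ is $2$-Lipschitz, so

$$G(\mu_tQ_0,\nu_tQ_0)\le2\|(\mu_t-\nu_t)Q_0\|_1\le4\lambda(L)\,W(\mu_t,\nu_t).$$

Together with Lemma 1(a), this proves (2).

**Step 2: locality.** We claim that

$$w_t\le b(\ell+1)\lambda(t)+K\sum_{j<t}\rho^{\,t-j-1}g_j. \tag{3}$$

Fix $d^t$, and let $\mu_{j|t},\nu_{j|t}$ be the laws of $Y^j$ given $d^t$. Conditionally on $d^t$, the sequence $Y^0,\dots,Y^t$ is Markov. Under either prior its kernels are

$$M_j(y,y')\ \propto\ P(y'|y,x^j,a^j)\,Z_{j+1}(y').$$

Here $Z_{j+1}(y')>0$ is the likelihood of $x^{j+2},\dots,x^t$ from $(x^{j+1},y')$ under the given actions. It depends only on the variables in $B(t-j-1)$.

Since $P$ is a product, the variables outside $B(t-j)$ keep their ordinary transition laws under $M_j$, and these laws do not involve $(x,a)$. Thus $\delta_{x^{j+1}}\otimes M_j(y,\cdot)$ and $\mathsf P((x^j,y),\cdot)$ have the same marginal outside $B(t-j)$. Their Wasserstein distance is therefore at most $b(t-j)$.

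Let $f$ be a $1$-Lipschitz function of $y$. Put $f_j(y)=(\mathsf P^{t-j}f)(x^j,y)$ and $\psi_j=M_jf_{j+1}-f_j$. By the last paragraph,

$$\|\psi_j\|_\infty\le b(t-j)\,\lambda(t-j-1)\le K\rho^{\,t-j-1}.$$

Telescoping gives

$$(\mu_t-\nu_t)f=(\mu_{0|t}-\nu_{0|t})f_0+\sum_{j<t}(\mu_{j|t}-\nu_{j|t})\psi_j .$$

The first term is at most $b(\ell+1)\lambda(t)$, since all possible initial states agree outside $B(\ell+1)$. Take the supremum over $f$, using Kantorovich duality, and then the expectation.

It remains to note that $\mathbb E^\pi_\mu\|\mu_{j|t}-\nu_{j|t}\|_1\le g_j$. This is Lemma 1(a), conditionally on $D^j$, with $z$ the local transitions from $j$ to $t$ and $y'=y$. This proves (3).

**Step 3: solving the recursion.** Put $S=3K/(1-\rho)$ and choose $L$ with $8K\rho^LS\le1$. Define

$$\vartheta=\max\Big\{\frac{1+\rho}2,\ (1-p^2/2)^{1/L}\Big\},\qquad \gamma=\frac{\ln\Delta}{\ln(\Delta/\rho)},\qquad t_0=\lceil\gamma\ell\rceil .$$

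Both $\vartheta$ and $\gamma$ are less than one. For $t_0\le t\le\ell$,

$$b(\ell+1)\lambda(t)\le K\Delta^{\ell-t}\rho^t\le K\rho^{\,t-t_0}.$$

We show by induction that $g_t\le\bar g_t:=2\vartheta^{\,t-t_0-L}$ for $t\le\ell$. This is trivial for $t\le t_0+L$. If $t\ge t_0$ and $t+L\le\ell$, then (3) and the induction hypothesis give

$$w_t\le\Big(K+\frac K{\vartheta-\rho}\Big)\bar g_t\le S\,\bar g_t .$$

Now (2) gives $g_{t+L}\le(1-p^2/2)\,\bar g_t\le\bar g_{t+L}$. Hence $g_\ell\le2\vartheta^{(1-\gamma)\ell-L-1}$. ∎

### A.2 From Prediction Error to Value Loss

The rest of Appendix A uses only (1) and Assumptions 1 and 3.

Put $\Gamma=2|A|/\eta$. Under exploration, each feasible window of length $k$ starting at the current state has probability at least $\Gamma^{-k}$, whatever the past. Hence any interval of $|X|$ consecutive times contains a visit to a given $x$ with conditional probability at least $\Gamma^{-|X|}$. This has two consequences:

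- The expected time to reach $x$ is at most $|X|\Gamma^{|X|}$.
- If $J$ is uniform on $\{0,\dots,H-1\}$ with $H\ge|X|$, then $\mathbb P(X^J=x)\ge\kappa:=\Gamma^{-|X|}/(2|X|)$.

Let $V_m(x,\mu)$ be the optimal $m$-step value from local state $x$ and prior $\mu$.

**Lemma 2.** We have $|V_m(x,\mu)-V_m(x',\nu)|\le C$ for all $m,x,x',\mu,\nu$.

*Proof.* Fix $n$, and let $s\le n$ be the supremum of these differences over $m\le n$.

First take $x'=x$, and run the two local processes together. While their histories agree, both follow an optimal policy for $(x,\mu)$, and their next local states are maximally coupled. After a disagreement, each acts optimally for its own posterior. The coupling depends only on local histories, so it defines a valid randomized policy for the second process.

Let $r_t\ge\eta$ be the ratio of the $\nu$-predictive to the $\mu$-predictive probability of the realized next local state. The probability of no disagreement is $\mathbb E_\mu\prod_t\min(1,r_t)$. We have $-\ln\min(1,r_t)\le(1-r_t)_+/\eta$, and (1) gives $\mathbb E_\mu(1-r_t)_+\le C\theta^t$. By Jensen's inequality, this probability is at least a constant $p_0>0$.

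The rewards before a disagreement are equal, and the values after it differ by at most $s$. Therefore

$$V_m(x,\mu)-V_m(x,\nu)\le(1-p_0)s.$$

From a general $(x',\nu)$, explore until the first visit $\tau$ to $x$, and then act optimally. Losing $\tau$ steps costs at most $\tau$, so

$$V_m(x',\nu)\ge V_m(x,\mu)-(1-p_0)s-\mathbb E\tau .$$

Hence $s\le|X|\Gamma^{|X|}/p_0$. ∎

**Lemma 3.** Suppose $\mathbb E^\pi\|I^t(\cdot|D^t)-\tilde I^t(\cdot|D^t)\|_1\le\epsilon_t$ for every policy $\pi$. Then the policy in step 3 of Algorithm 1 satisfies

$$\mathcal V^*-\mathcal V^{\hat\pi}\le\frac{Ch}n+\sum_{\text{blocks }\mathcal B}\min\Big\{n,\ n\sum_{t\in\mathcal B}\epsilon_t\Big\}.$$

*Proof.* Consider a block $\mathcal B$ starting at time $t_1$. Let $\tilde V_t(d^t)\in[0,n]$ be the optimal remaining reward of this block in the IALM of $\tilde I$. Under any policy in the true system, the conditional mean of

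$$R(X^t,A^t)+\tilde V_{t+1}(D^{t+1})-\tilde V_t(D^t)$$

given $D^t$ is at most $\frac n2\|I^t-\tilde I^t\|_1$. Under $\hat\pi$ it is also at least $-\frac n2\|I^t-\tilde I^t\|_1$.

Sum over the block. Apply the lower bound to $\hat\pi$, and the upper bound to the policy that follows $\hat\pi$ until $t_1$ and is then optimal for the block. The expected reward of $\hat\pi$ in the block thus falls short of $\mathbb E^{\hat\pi}V_{|\mathcal B|}(X^{t_1},\mu_{t_1})$ by at most $n\sum_{t\in\mathcal B}\epsilon_t$. Trivially, it also falls short by at most $n$.

In the first block, no policy earns more than this benchmark. In each of the at most $h/n$ later blocks, no policy exceeds it by more than $C$, by Lemma 2. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Set

$$\ell=\Big\lfloor\frac{\ln(1/\delta)}{8\ln\Gamma}\Big\rfloor,\qquad \beta=\min\Big\{\frac14,\ \frac{\ln(1/\theta)}{8\ln\Gamma}\Big\},\qquad n=\lceil\delta^{-\beta/3}\rceil .$$

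Then $\Gamma^{2\ell}\le\delta^{-1/4}$, $\theta^\ell\le C\delta^\beta$ and $\delta^\beta\le8/n^3$. We may assume that $\delta$ is small enough for $|X|\le\ell$ and $2\ell\le n$, since otherwise the claims hold by enlarging $C$. Write $\mathrm{err}(d)=\|I(\cdot|d)-\hat I(\cdot|d)\|_1$.

*Early times.* Let $t<2\ell$. Every policy satisfies $\mathbb P^\pi(d^t)\le|A|^t\,\mathbb P^{\rm Exp}(d^t)$, and the exploratory mean divergence at time $t$ is at most $h\delta$. By Pinsker's inequality we may take $\epsilon_t=\sqrt{2h}\,\delta^{1/4}$.

*Later times.* Let $t\ge2\ell$. We have $I(\cdot|e_xw)=I_{\nu_x}(\cdot|w)$, where $\nu_x$ is the posterior after $e_x$. Applying (1) conditionally on $D^{t-\ell}$ shows that we may take

$$\epsilon_t=C\theta^\ell+\max_{x,w}\mathrm{err}(e_xw). \tag{4}$$

This holds for each realization of the prefixes and for all policies simultaneously. Every feasible $w$ has exploratory probability at least $\Gamma^{-\ell}$ after its prefix, so

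$$\mathbb E\max_{x,w}\mathrm{err}(e_xw)\le\Gamma^\ell\sum_x\mathbb E^{\rm Exp}\big[\mathrm{err}(D^{J+\ell})\mid X^J=x\big]\le\frac{\Gamma^\ell}\kappa\cdot2\sqrt\delta .$$

The last step uses Pinsker's inequality and the fact that $J+\ell$ is uniform on at least $h/2$ times. Thus $\mathbb E\epsilon_t\le C\delta^\beta$.

Now apply Lemma 3. The blocks after the first contribute at most $Cnh\delta^\beta\le Ch/n$ in expectation. If $h\ge n^2$, the first block contributes at most $n\le h/n$. If $h<n^2$, then $\mathbb E\epsilon_t\le Cn\delta^\beta$ for all $t$, and the first block contributes at most $Cn^2h\delta^\beta\le Ch/n$. This proves Theorem 2 with $\alpha=\beta/3$.

Theorem 4 implies (1), which gives the first assertion of Corollary 1. It also makes (4) a bound on the error at every history, which gives the second. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

Take $\ell\ge|X|$ and $M$ exploratory episodes of length $2\ell$. For $t<2\ell$, let $\tilde I^t$ be the empirical law of $Y^t_{\rm src}$ given $D^t$.

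For later times, draw an independent uniform $J\in\{0,\dots,\ell-1\}$ in each episode. Use the empirical law of $Y^{J+\ell}_{\rm src}$ given the window from $J$ to $J+\ell$. Its target is $I_{\nu_x}(\cdot|w)$, where $\nu_x$ is the law of $Y^J$ given $X^J=x$. Predictions on unseen inputs are arbitrary.

Each table estimates a joint law $p(w,y)$ on at most $C(|X||A|)^{2\ell}$ points. Hence its empirical version $\hat p$ satisfies

$$\mathbb E\sum_wp(w)\,\|p(\cdot|w)-\hat p(\cdot|w)\|_1\le2\,\mathbb E\|p-\hat p\|_1\le C(|X||A|)^\ell/\sqrt M .$$

Every feasible window has $p(w)\ge\kappa\Gamma^{-\ell}$. The arguments for early and later times in A.3 therefore give

$$\mathbb E\epsilon_t\le C\theta^\ell+C(\Gamma^2|X||A|)^\ell/\sqrt M .$$

Choose $n=O(1/\varepsilon)$ so that the first term in Lemma 3 is at most $\varepsilon h/2$. Then choose $\ell=O(\log(1/\varepsilon))$ and $M=\varepsilon^{-O(1)}$ so that $\mathbb E\epsilon_t\le\varepsilon/(2n)$. Lemma 3 gives the loss bound. There are $O(\ell)$ distinct blocks, each with $\varepsilon^{-O(1)}$ states, which gives the running time.

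For Corollary 2, run this algorithm for each agent with accuracy $\varepsilon/8$. By Markov's inequality, logarithmically many repetitions produce a response within $\varepsilon h/4$ of optimal for every agent, with high probability. Estimate the values of all candidates and of the $\pi_i$ to within $\varepsilon h/8$ by simulation. The largest estimated gain is at most $1.25\varepsilon h$ in the first case and exceeds $1.5\varepsilon h$ in the second. ∎

## Appendix B. Proof of the Worst-Case Bound

Fix a feasible window and extend $(x^t,a^t)$ arbitrarily beyond it. Run the external variables with these local values held fixed. Put $\varphi_t(y)=T(x^{t+1}|x^t,y_{\rm src},a^t)\in[\eta,1]$ for $t<\ell$, and $\varphi_t=1$ afterwards. Define

$$Z_t(y)=\mathbb E\Big[\prod_{j\ge t}\varphi_j(Y^j)\ \Big|\ Y^t=y\Big],\qquad U_t=\ln Z_t .$$

Write $\operatorname{osc}f=\max f-\min f$. Let $\partial_vf$ be the largest change in $f$ caused by changing only $y_v$.

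Let $\tilde{\mathbb P}$ be the law conditioned on the window, started from $Y^t=y$. On the seeds of the next $k$ steps it has density

$$\frac{\Phi\,Z_{t+k}(Y^{t+k})}{Z_t(y)}\le\eta^{-k}e^{\operatorname{osc}U_{t+k}},\qquad \Phi=\prod_{j=t}^{t+k-1}\varphi_j(Y^j). \tag{5}$$

A prime denotes a second run with the same seeds, started from $y'$. Then

$$\frac{Z_t(y')}{Z_t(y)}=\tilde{\mathbb E}\left[\frac{\Phi'\,Z_{t+k}(Y'^{\,t+k})}{\Phi\,Z_{t+k}(Y^{t+k})}\right]. \tag{6}$$

We first show that runs merge even under exponentially large reweighting. We then bound $U_t$, and finally deduce forgetting.

### B.1 Merging under Reweighting

**Lemma 4.** For every $\omega>0$ there is $c_\omega>0$ such that the following holds for all $n\ge1$. Start two runs from states that differ in at most $e^{n/4}$ variables. Reweight the seeds of the next $2nL$ steps by a density that is at most $e^{\omega n}$ and is a function of the first run's trajectory. Then the runs fail to merge in these steps with probability at most $2e^{-c_\omega n}$.

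*Proof.* We begin without reweighting. Let $N_j$ be the number of disagreements after $jL$ steps. Interpolate between the two states at that time by changing one variable $v_i$ at a time. Then $N_{j+1}\le\sum_i\Xi_i$, where $\Xi_i\le\Delta^L$ counts the disagreements caused by the $i$th change after $L$ steps.

At most $\Delta^{2L}$ of the $v_i$ are not remote, and the others satisfy $\mathbb E\Xi_i\le1/2$. Each $\Xi_i$ depends only on seeds within distance $2L$ of $v_i$. Hence the indices split into $\Delta^{4L}$ classes, each consisting of independent variables.

Put $\zeta=\Delta^{-5L}/2$. Hölder's inequality across the classes, together with $e^u\le1+\frac32u$ on $[0,\frac12]$, gives

$$\mathbb E\big[e^{\zeta'N_{j+1}}\mid\text{past}\big]\le e^{\frac34\zeta'N_j+1}\qquad(0\le\zeta'\le\zeta).$$

Iterating gives $\mathbb Ee^{\zeta N_n}\le e^{n+1}$, because $(3/4)^nN_0\le1$. A further $n$ applications with $\zeta'=\zeta$ give

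$$\mathbb E\exp\Big(\zeta N_{2n}+\frac\zeta4\sum_{j=n}^{2n-1}N_j\Big)\le e^{3n}.$$

Let $m=8(\omega+4)/\zeta$. By Markov's inequality, the event $\sum_{j=n}^{2n-1}N_j>mn/2$ has reweighted probability at most $e^{-n}$. Outside this event, $N_j\le m$ for at least $n/2$ of these indices.

Now condition on the first run's entire trajectory, which makes the density constant. The seeds remain independent, and each is forcing with conditional probability at least $\eta$. Reveal them in time order. Whenever $N_j\le m$, with probability at least $\eta^{\Delta m}$ all children of disagreeing variables receive forcing seeds, and the runs merge. The total failure probability is therefore at most $e^{-n}+(1-\eta^{\Delta m})^{n/2}$. ∎

### B.2 Locality of the Likelihood

We choose constants in the following order.

1. Put $\gamma=(6/5)^{1/L}$, $\epsilon_0=\Delta^{-3L}/10$ and $\sigma=\ln(1/\eta)$.
2. Choose integers $C_1,C_2$ with $\gamma^{C_1}\ge3(\gamma\Delta)^3$ and $C_2\ge8LC_1\ln\Delta$.
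3. Put $\omega=2L(\sigma+\sigma C_2+1)$, and choose $n$ with $2e^{-c_\omega n}\le\epsilon_0/2$.
4. Put $k=2nL$, $\Omega=(\sigma C_2+1)k$ and $\Lambda=(\gamma\Delta)^{3k}$.

Define $\|f\|_*=\sum_{|v|>3k}\gamma^{|v|}\partial_vf$. If two states agree on $B(r)$ with $r\ge3k$, then $f$ differs on them by at most $\gamma^{-r}\|f\|_*$. Also $\sum_{|u|\le3k}\gamma^{|u|}\le\Lambda$.

The entry $c(u,v)$ vanishes when $u$ and $v$ are more than $L$ apart. Together with $\sum_vc(u,v)\le1/2$, this gives, for all $e_u\ge0$,

$$\frac54\sum_{|v|>3k}\gamma^{|v|}\sum_uc(u,v)\,e_u\le\frac34\sum_{|u|>k}\gamma^{|u|}e_u. \tag{7}$$

**Lemma 5.** For every $t$:

- (i) $\partial_vU_t\le\epsilon_0$ whenever $|v|>k$;
- (ii) $\|U_t\|_*\le3\Lambda$;
- (iii) $\operatorname{osc}U_t\le\Omega$.

*Proof.* For $t\ge\ell$ we have $U_t=0$. We argue backwards, assuming all three bounds at all times after $t$.

(i) Let $y,y'$ differ only at $v$, with $|v|>k$. Over $k$ steps we have $\Phi'=\Phi$, and the density (5) is at most $e^{\sigma k+\Omega}=e^{\omega n}$. By (6) and Lemma 4, $Z_t(y')/Z_t(y)\ge1-\epsilon_0/2\ge e^{-\epsilon_0}$. Exchanging $y$ and $y'$ proves (i).

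(ii) Let $y,y'$ differ only at $v$, with $|v|>3k$. Let $Y,Y'$ be the two states after $L$ steps, and let $\mathcal D$ be their disagreement set. Again $\Phi'=\Phi$.

The set $\mathcal D$ is determined by the seeds within distance $2L$ of $v$. Changing these seeds affects only variables within distance $3L$ of $v$, all of which lie outside $B(k)$. It therefore leaves $\Phi$ unchanged and, by (i), changes $U_{t+L}(Y)$ by at most $1/10$. Consequently

$$\tilde{\mathbb P}(u\in\mathcal D)\le e^{1/10}c(u,v),\qquad \Big|\frac{Z_{t+L}(Y')}{Z_{t+L}(Y)}-1\Big|\le e^{1/10}\sum_{u\in\mathcal D}\partial_uU_{t+L}, \tag{8}$$

where the second bound holds because its sum is at most $1/10$. Since $e^{1/5}\le5/4$, equation (6) gives

$$\partial_vU_t\le\frac54\sum_uc(u,v)\,\partial_uU_{t+L}.$$

By (7), $\|U_t\|_*\le\frac34(\Lambda+3\Lambda)=3\Lambda$.

(iii) By (ii), changing all variables outside $B(C_1k)$ changes $U_t$ by at most $1$. Two states that agree outside this ball differ in at most $\Delta^{C_1k}\le e^{C_2n/4}$ variables.

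Over $C_2k$ steps, the density (5) is at most $e^{\sigma C_2k+\Omega}\le e^{\omega C_2n}$. By Lemma 4, with $C_2n$ in place of $n$, the runs merge with $\tilde{\mathbb P}$-probability at least $1/2$. Then (6) gives $Z_t(y')/Z_t(y)\ge\eta^{C_2k}/2$. Hence $\operatorname{osc}U_t\le1+\ln2+\sigma C_2k\le\Omega$. ∎

### B.3 Proof of Theorem 4

For a set $E$ of source values and $t\le\ell$, let $F_t(y)=\tilde{\mathbb P}(Y^\ell_{\rm src}\in E\mid Y^t=y)$. Every $I_\mu(E|w)$ is an average of $F_0$, so it suffices to bound $\operatorname{osc}F_0$.

Choose an integer $r$ with $\gamma^r\ge50\Lambda$, and put

$$p=\min\{e^{-\Omega}\eta^{\Delta^r},\ 1/(5L)\},\qquad \alpha_t=(1-p/2)^{\ell-t-L}.$$

We prove by backward induction that

$$\operatorname{osc}F_t\le\alpha_t,\qquad\|F_t\|_*\le25\Lambda\alpha_t .$$

Both bounds hold for $t>\ell-L$, because then $\alpha_t\ge1$ and $F_t$ depends only on $B(L)$. Now let $t\le\ell-L$.

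For the second bound, take $y,y',Y,Y'$ as in the proof of Lemma 5(ii), and abbreviate $F=F_{t+L}$ and $Z=Z_{t+L}$. Reweighting $\tilde{\mathbb P}$ by $Z(Y')/Z(Y)$ gives a multiple of the conditioned law from $y'$. Under that law, $F(Y')-F_t(y')$ has mean zero. Hence

$$F_t(y)-F_t(y')=\tilde{\mathbb E}\big[F(Y)-F(Y')\big]+\tilde{\mathbb E}\Big[\Big(1-\frac{Z(Y')}{Z(Y)}\Big)\big(F(Y')-F_t(y')\big)\Big].$$

Since $F_t(y')$ is an average of $F$, the last factor is at most $\alpha_{t+L}$ in absolute value. By (8),

$$\partial_vF_t\le\frac54\sum_uc(u,v)\big(\partial_uF_{t+L}+\alpha_{t+L}\,\partial_uU_{t+L}\big).$$

Using (7), Lemma 5 and $(1-p/2)^L\ge9/10$, we obtain

$$\|F_t\|_*\le\tfrac34\,(26\Lambda+4\Lambda)\,\alpha_{t+L}\le25\Lambda\alpha_t .$$

For the first bound, fix any pattern of the external variables in $B(r)$. From every $y$, the state $Y^{t+1}$ shows this pattern with $\tilde{\mathbb P}$-probability at least $p$, by the forcing property and Lemma 5(iii). Among states with this pattern, $F_{t+1}$ varies by at most $\gamma^{-r}\|F_{t+1}\|_*\le\alpha_{t+1}/2$. Therefore

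$$\operatorname{osc}F_t\le(1-p)\,\alpha_{t+1}+p\,\alpha_{t+1}/2=\alpha_t .$$

This completes the induction, and gives $\|I_\mu(\cdot|w)-I_\nu(\cdot|w)\|_1\le2(1-p/2)^{\ell-L}$. ∎
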